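\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Coll}{\mathrm{Coll}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bad}{\mathrm{bad}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\numberwithin{equation}{section}

\title{Pseudorandom eigenvectors from delocalization\\ and one phased permutation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when conjugating an $N\times N$ unitary $W$ by one random phased permutation is indistinguishable from conjugating it by a Haar-random unitary. The distinguisher makes $k$ adaptive, controlled queries to the unitary and its inverse, but not to its transpose or complex conjugate. We show that its advantage is $O(k^3(\kappa+1/N)^{1/18})$, where $\kappa$ is a fourth moment measuring how far the entries of $W,\dots,W^{2k}$ are from those of scalar matrices. Conversely, $4k$ queries achieve advantage $\kappa/5-O(1/N)$. In the same query model, an ensemble invariant under this conjugation is indistinguishable from Haar measure with polynomially many queries if and only if its polynomially large powers have negligible collision probability. Assuming quantum-secure one-way functions, we obtain pseudorandom unitaries by evolving a sparse time-independent Hamiltonian for unit time. We also show that one bounded-degree random Hamiltonian generates an $\epsilon$-approximate $k$-design in time $\mathrm{poly}(k/\epsilon)$ once $N\ge\mathrm{poly}(k/\epsilon)$, and that $N^{\Omega(1)}$ queries are needed to tell unit-time evolution under a Wigner matrix with rotation-invariant entries and finite moments from evolution under the GUE. The proof describes the memory of the purified oracle by decorated forests. The random phases reveal which vertices are leaves, and this lets us control all forests at once with only a polynomial loss.
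\end{abstract}

\tableofcontents

\section{Introduction}

A Haar-random unitary is the standard model of complicated quantum dynamics, but it takes exponentially many gates to implement. Two substitutes are in wide use. A unitary $k$-design looks Haar random to an experiment that uses it $k$ times, and a pseudorandom unitary (PRU) looks Haar random to every efficient experiment~\cite{JLS}. Chen, Bouland, Brand\~ao, Docter, Hayden and Xu~\cite{CBB} and Metger, Poremba, Sinha and Yuen~\cite{MPSY} built both objects from permutations, with security against parallel queries. Ma and Huang~\cite{MH} then obtained security against adaptive and inverse queries, and Schuster et al.~\cite{SML} added transposes and complex conjugates.

These results supply particular ensembles. They do not tell us how to decide whether a given dynamics is pseudorandom. Their proofs use independent random factors on the left or right of the matrix: phased permutations in~\cite{CBB}, and unitary $2$-designs in~\cite{MPSY,MH,SML}. Such factors erase the spectrum, and the evolution $e^{itH}$ of a single Hamiltonian does not come with them.

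The symmetry that random Hamiltonians often do have is \emph{conjugation}. The law of the sparse Hamiltonian used in~\cite{CBB} is unchanged when the basis states are relabelled and rephased. So is the law of a Wigner matrix with rotation-invariant entries. Random matrix heuristics suggest that once such a system is delocalized, its eigenvectors may be treated as Haar random. It is not clear that this should hold against an adaptive quantum experiment, particularly when the delocalization is weak. The constructions of pseudorandom Hamiltonian evolution in~\cite{Gu,Cui} avoid the question by building the eigenbasis out of designs or PRUs.

In this work we prove the heuristic, under a condition that is also necessary. Throughout, queries may be adaptive, controlled and inverted, but not transposed or conjugated. The first consequence is that one elementary test detects every failure of pseudorandomness.

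\begin{thm}[The collision test is complete]\label{thm:criterion}
Let $V$ be a random $n$-qubit unitary whose law is invariant under conjugation by phased permutations. The following are equivalent.
\begin{enumerate}
\item Every algorithm making polynomially many controlled queries to $V$ and $V^\dagger$ has negligible advantage in distinguishing $V$ from a Haar-random unitary.
\item For every polynomial $k(n)$, the following test succeeds with negligible probability. Choose $j\in\{1,\dots,2k\}$ and a basis state $x$ uniformly, measure two copies of $V^j\ket x$ in the computational basis, and check whether the outcomes agree.
\end{enumerate}
\end{thm}

The second condition holds even for noninteracting qubits, viewed in a scrambled basis.

\begin{thm}[PRUs from a sparse Hamiltonian]\label{thm:sparsePRU}
Assume that quantum-secure one-way functions exist, and let $\omega(\log n)\le r\le n$. There is a keyed family of time-independent $n$-qubit Hamiltonians $H$, with at most $r$ nonzero entries per row, such that $e^{iH}$ is a PRU secure against controlled and inverse queries. The circuit for $e^{iH}$ is one layer of $r$ single-qubit rotations, conjugated by one pseudorandom phased permutation.
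\end{thm}

Both theorems come from a principle that applies whatever the spectrum is:
\begin{center}
\emph{Behind a random phased permutation, a delocalized unitary reveals only its spectrum.}
\end{center}

\subsection{Main results}

A \emph{random phased permutation} is $Z=SD$, where $S$ is a uniform $N\times N$ permutation matrix and $D$ is an independent diagonal matrix of independent uniform phases. We call a random unitary $V$ \emph{invariant} if $ZVZ^\dagger$ has the same law as $V$ for an independent $Z$. For example, $ZWZ^\dagger$ is invariant for every fixed unitary $W$. We write $\Adv_k(V,V')$ for the largest advantage with which a computationally unbounded $k$-query algorithm distinguishes $V$ from $V'$.

\begin{defn}[Localization]
Let $\mu$ be a probability measure on the unit circle, with moments $\mu_j=\int z^j\,d\mu$. For $W\in\mathrm U(N)$, put
\begin{equation}
\kappa_k(W,\mu):=\frac1{2k}\sum_{j=1}^{2k}\ \frac1N\sum_{u,v=1}^N\big|(W^j-\mu_jI)_{uv}\big|^4 .
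\end{equation}
For the uniform measure $\lambda$ we write $\Coll_k(W):=\kappa_k(W,\lambda)$.
\end{defn}

The quantity $\Coll_k$ is the success probability of the test in Theorem~\ref{thm:criterion}. In general, $\kappa_k$ is small when the off-diagonal part of a typical column of $W^j$ is spread out and its diagonal entry is close to $\mu_j$. Conjugating $W$ by a phased permutation does not change $\kappa_k$. Our main technical result is the following.

\begin{thm}[Universality]\label{thm:main}
There is an absolute constant $C$ such that for all $k,N\ge1$, all invariant ensembles $V,V'$ on $\mathrm U(N)$, and every probability measure $\mu$ on the circle,
\begin{equation}
\Adv_k(V,V')\le Ck^3\Big(\E\,\kappa_k(V,\mu)+\E\,\kappa_k(V',\mu)+\frac1N\Big)^{1/18}.
\end{equation}
\end{thm}

We have not optimized the exponents. What matters is that the loss in $k$ is polynomial and that no power of $N$ multiplies $\kappa_k$. The theorem therefore covers matrices whose columns spread over only slightly more than polynomially many of the $2^n$ basis states. Two choices of $V'$ give two-sided criteria. In both, $U$ is Haar random.

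\begin{cor}[Haar eigenvectors]\label{cor:eigenvectors}
Let $W\in\mathrm U(N)$ have empirical eigenvalue distribution $\mu_W$, and let $\kappa=\kappa_k(W,\mu_W)$. Then
\[
\Adv_k(ZWZ^\dagger,UWU^\dagger)\le Ck^3\Big(\kappa+\frac1N\Big)^{1/18},
\qquad
\Adv_{4k}(ZWZ^\dagger,UWU^\dagger)\ge\frac\kappa5-\frac CN .
\]
\end{cor}

\begin{cor}[Haar unitaries]\label{cor:haar}
For every invariant ensemble $V$,
\[
\Adv_k(V,U)\le Ck^3\big(\E\,\Coll_k(V)\big)^{1/18},
\qquad
\Adv_{4k}(V,U)\ge\E\,\Coll_k(V)-\frac CN .
\]
\end{cor}

Theorem~\ref{thm:criterion} is immediate from Corollary~\ref{cor:haar}. The higher powers cannot be left out of the test. If $W$ is the $n$-qubit Hadamard transform, its columns are perfectly flat but $W^2=I$. Corollary~\ref{cor:eigenvectors} still applies, with $\kappa\le1/N$, and shows that $ZWZ^\dagger$ looks like the reflection about a Haar-random subspace of dimension $N/2$.

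Since $\kappa_k$ is an ordinary fourth moment, it can be estimated for concrete Hamiltonians without any reference to query algorithms.

\begin{cor}[Time-independent Hamiltonians]\label{cor:hamiltonians}\
\begin{enumerate}
\item[(a)] \emph{Relabelled hypercubes.} Let $N=2^n$ and $r\le n$. Let $H=Z(\sum_{i=1}^r\theta_iX_i)Z^\dagger$, where $X_i$ is the Pauli $X$ on qubit $i$ and the $\theta_i$ are independent and uniform in $[0,2\pi]$. For every $t\ge1$,
\[
\Adv_k(e^{itH},U)\le Ck^3(4/5)^{r/18}.
\]
\item[(b)] \emph{Bounded-degree random graphs.} Fix $d\ge2$ and let $A_d=(2d)^{-1/2}\sum_{a=1}^d(Z_a+Z_a^\dagger)$, with independent random phased permutations $Z_a$. For every $t\ge1$,
\[
\Adv_k(e^{itA_d},U)\le C_d\,k^3\Big(\frac1{t^2}+\frac{(kt)^4}N\Big)^{1/18}.
\]
\item[(c)] \emph{Wigner matrices.} Let $H$ be a Wigner matrix with rotation-invariant off-diagonal entries and finite moments, as in Section~\ref{sec:notation}, and let $G$ be a GUE matrix. For every $|t|\le1$,
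\[
\Adv_k(e^{itH},e^{itG})\le C'k^3N^{-1/36},
\]
where $C'$ depends only on the entry distributions.
\end{enumerate}
\end{cor}

The matrix $A_d$ is the Hamiltonian of~\cite{CBB}. That work multiplies many independent exponentials of it and adds a phased permutation on each side. By part (b), one exponential alone is an $\epsilon$-approximate $k$-design against adaptive and inverse queries, at a time $t=O_d((k^3/\epsilon)^9)$ that does not depend on $N$, provided $N\ge k^4t^6$. This bound decays only polynomially in $t$, so it gives a design and not a PRU.

Finally, replacing $Z$ by a pseudorandom version gives a criterion for computational security.

\begin{cor}[Anticoncentration lifts to PRUs]\label{cor:PRU}
Let $W$ be an efficiently samplable and implementable family of $n$-qubit unitaries, and let $\widetilde Z$ be an independently keyed pseudorandom phased permutation. Then $\widetilde ZW\widetilde Z^\dagger$ is a PRU secure against controlled and inverse queries if and only if $\E\,\Coll_k(W)$ is negligible for every polynomial $k(n)$.
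\end{cor}

\subsection{Proof idea}

We build a simulator that knows only $\mu$, and show that it reproduces the acceptance probability on $ZWZ^\dagger$ whenever $\kappa_k(W,\mu)$ is small.

\subsubsection{The oracle remembers a forest}
Think of $W$ as moving a particle between $N$ \emph{sites}, and of $Z$ as hiding each site behind a random \emph{label} and a random phase. Suppose that the algorithm queries the label $x$, receives $y$, and keeps a record of both. The purified oracle then holds a uniformly distributed site $u$ for $x$, and a site $v$ for $y$ with amplitude $W_{vu}$. Another query at $x$ attaches a second site to $u$, and a query at $y$ attaches a site to $v$. If the algorithm keeps no record of $y$, the oracle can forget $v$, and two edges merge into one edge carrying $W^2$.

When the powers of $W$ are spread out, a new site rarely coincides with an old one. We therefore expect the memory to be a superposition of \emph{forest states}
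\begin{equation}\label{eq:foreststate}
(v_1,\dots,v_m)\longmapsto\prod_{\text{edges }p\to i}f_i(W)_{v_iv_p},
\end{equation}
with a Laurent polynomial $f_i$ on each edge. If the inner products of these states depended only on $\mu$, then so would everything the algorithm sees.

\subsubsection{Charges locate the leaves}
There are $k^{\Theta(k)}$ forests. Adding up bounds on their pairwise overlaps would only allow $k$ up to about $\log(1/\kappa_k)$. Here the phases help. In the Fourier basis, the phase at each site records an integer \emph{charge}: the number of parents of that site minus its number of children. A site has charge $+1$ exactly when it is a leaf. So any two forests that can interfere have the same leaves, and we can remove one leaf from all of them at once. The possible states $f(W)\ket{v_p}$ of that leaf span only $O(k^2)$ dimensions, and in that space entrywise bounds are enough.

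\subsubsection{An upper bound suffices}
The map from abstract forests to the states~\eqref{eq:foreststate} need not be close to an isometry. We only prove that its norm is at most $1+o(1)$ and that it approximately commutes with each query. This bounds the true probabilities of accepting and of rejecting from above by the simulated ones. Both pairs sum to one, so they must be close. Because no lower bound is needed, we may discard the sites where $W$ is localized, and we may smooth $\mu$ when it is singular.

\subsection{Road map}
Section~\ref{sec:notation} fixes the ensembles and the query model, and Section~\ref{sec:prelim} collects known tools. Section~\ref{sec:lemmas} constructs the forest simulator and compares it with the true oracle one step at a time. Section~\ref{sec:proof} proves Theorem~\ref{thm:main} and its consequences. Parts (b) and (c) of Corollary~\ref{cor:hamiltonians} are proved in the appendices.

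\subsection{Related work}

Raza, Eisert and Fefferman~\cite{REF} show that an entangled form of anticoncentration is necessary for PRUs. Following~\cite{MPSY}, they note that it suffices after multiplication by an independent signed permutation. They treat parallel forward queries and ask about stronger models. Theorem~\ref{thm:criterion} gives a criterion for adaptive, inverse and controlled queries within the class of invariant ensembles. Heinrich et al.~\cite{HHRH} relate anticoncentration to state $2$-designs for locally invariant circuits. Foxman et al.~\cite{FLM} show that a random permutation times a $2$-design withstands adaptive forward queries.

Lee, Kwon and Cho~\cite{LKC} introduced dynamics on $\omega(\log n)$ qubits conjugated by a signed permutation. They showed that it suppresses out-of-time-order correlators and generates pseudorandom states, and asked whether it can give PRUs. Corollary~\ref{cor:PRU} says exactly when it does, with complex phases in place of signs. Superlogarithmic $r$ is necessary for the circuit in Theorem~\ref{thm:sparsePRU}, since PRUs cannot be sparse~\cite{HBK}. The Hamiltonians of Cui et al.~\cite{Cui} act on $\omega(\log n)$ qubits per term. Ours are sparse but not local.

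In random matrix theory, eigenvector universality usually concerns statistics of a limited number of eigenvector entries~\cite{BY,BL}. Closer to our theorem is the universality of message passing algorithms for delocalized matrices conjugated by random signs or signed permutations~\cite{DLS,WZF}, and the related asymptotic freeness in~\cite{AF}. Those results treat a fixed number of iterations or moments, and need entries of size $N^{-1/2+o(1)}$. Expansions over trees and graphs are familiar in that literature~\cite{BLM,Male}.

We use the compressed permutation oracle of Carolan~\cite{Car}, which extends Zhandry's technique~\cite{Zha19}, through the soundness theorem of Carolan and Majenz~\cite{CM}. It has also been applied to randomly labelled welded trees~\cite{CCCG,MP}. Comparing two ensembles with a common simulator follows~\cite{MH}, and our one-sided bound is in the spirit of Patarin's H-coefficient method~\cite{Pat}. The new ingredients are the forest simulator and the use of charges to bound its embedding.

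The argument does not cover queries to the transpose or complex conjugate, because charges then no longer identify the leaves. We leave that case open.

\section{Notation}\label{sec:notation}

We write $[N]=\{1,\dots,N\}$, $\one[\cdot]$ for an indicator, and $\ee_p$ for the $p$-th unit vector of an integer lattice. The letter $C$ denotes an absolute constant that may change from line to line. A Laurent polynomial $f(z)=\sum_{|j|\le k}\hat f_jz^j$ has \emph{degree at most $k$}, and $|f|_1:=\sum_j|\hat f_j|$. Let $\cP_k$ be the space of these polynomials. If $\bar f$ is the complex conjugate of $f$ on the circle and $W$ is unitary, then $f(W)^\dagger=\bar f(W)$ and $\|f(W)\|\le|f|_1$.

\subsection{Random matrix ensembles}
The matrix $U$ is always Haar random, and $Z$ is always a random phased permutation. A \emph{Wigner matrix} is a Hermitian matrix $H$ with independent entries on and above the diagonal. The variables $\sqrt NH_{uv}$ with $u<v$ share a fixed law that is invariant under multiplication by phases, and the variables $\sqrt NH_{vv}$ share a fixed real law. Both laws have mean zero, variance one and finite moments of all orders. The GUE is the Gaussian case.

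\subsection{Queries and pseudorandomness}
An algorithm has a control register with basis $s\in\{-1,0,1\}$, a query register $Q=\mathbb C^N$, and a finite workspace. A query to $V$ applies $\sum_s\ket s\bra s\otimes V^s$. The algorithm applies arbitrary unitaries between queries and ends with a two-outcome projective measurement. Its advantage is the absolute difference between its acceptance probabilities on the two ensembles. An efficiently implementable keyed family is a PRU secure against controlled and inverse queries if every polynomial-time algorithm of this kind has negligible advantage in distinguishing it from $U$.

For $N=2^n$, a \emph{pseudorandom phased permutation} $\widetilde Z$ takes $S$ from a pseudorandom permutation that is secure against quantum queries in both directions. The entries of $D$ are $N$-th roots of unity chosen by a quantum-secure pseudorandom function. Both primitives exist if quantum-secure one-way functions do~\cite{Zha12,Zha16}.

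\section{Preliminaries}\label{sec:prelim}

\subsection{The compressed permutation oracle}
Let $\sigma$ be a permutation of $[N]$. A \emph{forward query} on input $x$ exchanges the states $\ket\bot$ and $\ket{\sigma(x)}$ of an answer register with basis $[N]\cup\{\bot\}$. An \emph{inverse query} does the same with $\sigma^{-1}$.

The compressed oracle keeps a database register. Its basis states are the partial injections $h$ from $[N]$ to $[N]$, and it starts with the empty one. For $x\in[N]$, let $K_x$ be the unitary that exchanges
\begin{equation}\label{eq:compress}
\ket h\quad\longleftrightarrow\quad\frac1{\sqrt{N-|h|}}\sum_{v\notin\operatorname{im}h}\ket{h\cup\{x\mapsto v\}}
\qquad\text{for every $h$ with }x\notin\operatorname{dom}h,
\end{equation}
and fixes the orthogonal complement of these vectors. The \emph{lookup} $O_x$ exchanges $\ket\bot$ and $\ket{h(x)}$ in the answer register if $x\in\operatorname{dom}h$, and otherwise does nothing. A compressed forward query applies $K_xO_xK_x$, controlled on the input $x$. A compressed inverse query is defined in the same way with $h^{-1}$ in place of $h$.

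\begin{thm}[{\cite[Corollary 4.3]{CM}}]\label{thm:CM}
Suppose that an algorithm makes $q$ forward and inverse queries, with $3q-1\le N$. Its acceptance probabilities with a uniformly random permutation and with the compressed oracle differ by at most
\[
\frac{120q}{\sqrt{N-q+1}}+\frac{q(q+1)}{N-2q+1}.
\]
\end{thm}

As the difference never exceeds one, it is at most $Cq/\sqrt N$ for every $q$. We will also allow the input $\bot$, on which a query does nothing. This only doubles $q$. Indeed, we can query into a blank scratch register, using the input $1$ in place of $\bot$. If the true input is not $\bot$ and the scratch register holds $v\ne\bot$, we exchange $\ket\bot$ and $\ket v$ in the answer register. Then we repeat the first query. Since $K_x^2=I$, this implements the extended query exactly for both oracles.

\subsection{Fourth moments of Haar conjugates}

\begin{lem}\label{lem:haar}
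For every unitary $W$ and all $u,v$,
\begin{equation}\label{eq:haar4}
\E\,\Big|(UWU^\dagger)_{uv}-\one[u=v]\frac{\tr W}N\Big|^4\le\frac C{N^2}.
\end{equation}
Moreover, $\E\,\kappa_k(UWU^\dagger,\mu_W)\le C/N$ and $\E\,\Coll_k(U)\le C/N$ for all $k$.
\end{lem}
\begin{proof}
The quantity inside the modulus has mean zero and is $2$-Lipschitz in $U$ for the Hilbert--Schmidt norm. Such functions are subgaussian with variance $O(1/N)$ \cite[Theorem 5.17]{Meckes}, which gives~\eqref{eq:haar4}. Applying it to each $W^j$ gives the second claim. For the third, $U$ has the law of a Haar conjugate of itself, so
\[
\E\,\frac1N\sum_{u,v}|(U^j)_{uv}|^4\le\frac CN+8\,\E\,\Big|\frac{\tr U^j}N\Big|^4 .
\]
The last expectation is at most $1/N$, because $|\tr U^j|\le N$ and $\E|\tr U^j|^2=\min(j,N)$~\cite{DE}.
\end{proof}

\subsection{Interpolation in $1/N$}
The next lemma is the interpolation tool of~\cite{CBB,CGTV}. We need it only in Appendix~\ref{app:graph}.

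\begin{lem}\label{lem:markov}
Let $P$ be a real polynomial of degree at most $\Delta$, with $|P(1/N)|\le1$ for all integers $N\ge4\Delta^2$. Then $|P(1/N)-P(0)|\le16\Delta^4/N$ for these $N$.
\end{lem}
\begin{proof}
Put $N_0=4\Delta^2$ and take sup norms on $[0,1/N_0]$. Markov's inequality for polynomials gives $\|P'\|\le2\Delta^2N_0\|P\|$. Every point of the interval is within $N_0^{-2}$ of some $1/N$ with $N\ge N_0$, so $\|P\|\le1+\|P\|/2$. Hence $\|P\|\le2$ and $\|P'\|\le16\Delta^4$.
\end{proof}

\section{New lemmas}\label{sec:lemmas}

In this section we fix a $k$-query algorithm, a unitary $W$ and a measure $\mu$. We put $M=5k$ and assume $M\le N$. The indices $x$ seen by the algorithm are called labels, and the indices $u,v$ of $W$ are called sites.

\subsection{The site simulator}\label{sec:site}

Write $Z=SD$ with $S^\dagger\ket x=\ket{\sigma(x)}$. Give the query register $Q$ an extra state $\bot$, on which the algorithm acts trivially and rejects, and let $\cK$ be the resulting Hilbert space of the algorithm. Add a private \emph{pointer} register $R$, initially $\bot$. A query to $ZWZ^\dagger$ is exactly the following sequence.
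\begin{enumerate}
\item A forward query to $\sigma$, with input $Q$ and answer $R$.
\item An inverse query, with input $R$ and answer $Q$.
\item The operation $DW^sD^\dagger$ on $R$, controlled on $s$ and trivial on $\bot$.
\item Step 2 again, followed by step 1 again.
\end{enumerate}
Indeed, the first two steps send $\ket{x,\bot}$ to $\ket{\bot,\sigma(x)}$, and the last step reverses this map.

We now replace $\sigma$ by the compressed oracle. By Theorem~\ref{thm:CM}, applied for each $D$, this changes the acceptance probability by at most $Ck/\sqrt N$. We then purify the phases $D_{vv}$ by holding them in $L^2(\mathrm U(1)^N)$, starting from the constant function. This space has the Fourier basis $\ket c$, $c\in\mathbb Z^N$, and multiplication by $D_{vv}$ raises the \emph{charge} $c_v$ by one. We call the result the \emph{site simulator}. Its private memory has basis states $\ket{h,c,R}$.

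In such a basis state, the \emph{tag} of a site $v$ is the triple
\[
\big(h^{-1}(v),\ c_v,\ \one[R=v]\big),
\]
where $h^{-1}(v)=\bot$ if $v\notin\operatorname{im}h$. A site is \emph{occupied} if its tag is not $(\bot,0,0)$. Let $\cT_m$ be the set of $m$-tuples of tags other than $(\bot,0,0)$, with no repeated label and at most one pointer. For $\tau\in\cT_m$, let $c(\tau)\in\mathbb Z^m$ be its vector of charges.

A basis state is determined by its occupied sites and their tags. So a joint state of the algorithm and the memory is a family of vectors $\psi_m(\tau,v)\in\cK$, indexed by $m\ge0$, $\tau\in\cT_m$ and $v\in[N]^m$. It vanishes unless $v_1,\dots,v_m$ are distinct, it is invariant under permuting $\tau$ and $v$ together, and
\begin{equation}\label{eq:norm}
\|\psi\|^2=\sum_m\frac1{m!}\sum_{\tau,v}\|\psi_m(\tau,v)\|^2 .
\end{equation}
We will often move a tag that occurs only once to the last position of an $(m+1)$-tuple. Its $m+1$ possible positions then turn the weight $1/(m+1)!$ into $1/m!$.

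The whole computation consists of three kinds of unitary steps.

\paragraph{Tag steps.} These preserve the occupied sites and their charges, and act on $\cK\otimes\ell^2(\cT_m)$ by a permutation-invariant unitary that does not depend on $v$. The algorithm's own unitaries are of this kind. So is a forward lookup, which places or removes the pointer at a site that has a label. So is an entire compressed inverse query. It changes only $Q$ and the label of the site that holds the pointer, with amplitudes that depend only on the labels in use.

\paragraph{Compressions.} These are the operators $K_x$ in the forward queries, controlled on $Q$. Let $\Pi_0$ project onto the states in which $Q$ holds a label $x\notin\operatorname{dom}h$. Let $J$ act on these states by the map from left to right in~\eqref{eq:compress}, and vanish on their orthogonal complement. The step is
\begin{equation}\label{eq:K}
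K=I-\Pi_0-JJ^\dagger+J+J^\dagger .
\end{equation}

\paragraph{Hops.} This is step 3 above. When $R\ne\bot$ it equals $L^\dagger W^sL$, where the \emph{lift}
\[
L\ket{h,c,u}=\ket{h,c-\ee_u,\bot}\otimes\ket u
\]
is a unitary onto the states without a pointer tensored with $\mathbb C^N$, and $W^s$ acts on the last factor. To write $L$ in terms of tags, take $\tau\in\cT_m$ with no pointer. Let $\tau^{(p)}$ be obtained by raising the charge at position $p$ by one and placing the pointer there. Let $\tau^+\in\cT_{m+1}$ be obtained by appending the tag $(\bot,1,1)$. Then
\begin{equation}\label{eq:lift}
(L\psi)_m(\tau,v)=\sum_{p=1}^m\psi_m(\tau^{(p)},v)\otimes\ket{v_p}+\sum_{u\notin v}\psi_{m+1}\big(\tau^+,(v,u)\big)\otimes\ket u .
\end{equation}

Each query contains four compressions and one hop. There are therefore $M$ steps of these two kinds, and each occupies at most one new site.

\subsection{The forest simulator}

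Fix $\eta\in(0,1/2]$ and smooth $\mu$ to
\[
\nu:=(1-\eta)\mu+\eta\lambda .
\]
Norms of functions are taken in $L^2(\nu)$. Let $\cE\subset L^2(\nu)$ be the orthogonal complement of the constants.

A \emph{forest} on $[m]$ is an acyclic directed graph in which each vertex has at most one parent. A vertex with no parent is a \emph{root}. The \emph{charge} of a vertex is its number of parents minus its number of children. We use two facts repeatedly.
\begin{itemize}
\item A vertex of charge $1$ is a leaf: it has one parent and no child.
\item A vertex of charge $0$ is either isolated or has exactly one parent and one child.
\end{itemize}
For $c\in\mathbb Z^m$, define the orthogonal direct sum
\[
\cF(c):=\bigoplus_{\text{forests $F$ with charges }c}\ \bigotimes_{\text{edges of }F}\cE .
\]
For $m=0$ this is $\mathbb C$. If the last vertex has charge $1$, we can delete it and record its parent $p$. This gives a unitary identification
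\begin{equation}\label{eq:leaf}
\cF(c,1)=\bigoplus_{p=1}^m\cF(c+\ee_p)\otimes\cE .
\end{equation}

The \emph{forest simulator} keeps the tags but replaces the sites by a forest. Its states are families $\xi_m(\tau)\in\cK\otimes\cF(c(\tau))$ that are invariant under permuting the tags and the vertices together, with
\[
\|\xi\|^2=\sum_m\frac1{m!}\sum_\tau\|\xi_m(\tau)\|^2 .
\]
It starts with $m=0$, and performs the same sequence of steps as follows.

\paragraph{Tag steps.} These act by the same matrices as before. This makes sense because they preserve $c(\tau)$.

\paragraph{Compressions.} When $Q$ holds a label $x$ that is absent from the tags, let $\widehat J$ add an isolated vertex with tag $(x,0,0)$. Let it vanish otherwise. This is an isometry from the range of $\Pi_0$ into its orthogonal complement. So~\eqref{eq:K}, with $\widehat J$ in place of $J$, defines a unitary $\widehat K$.

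\paragraph{Hops.} For $\tau\in\cT_m$ with no pointer, let $\xi_p^+(\tau)$ be the $p$-th component of $\xi_{m+1}(\tau^+)$ in~\eqref{eq:leaf}. Define
\begin{equation}\label{eq:forestlift}
(\widehat L\xi)_m(\tau,p):=\xi_m(\tau^{(p)})\otimes1+\xi^+_p(\tau)\ \in\ \cK\otimes\cF(c(\tau)+\ee_p)\otimes L^2(\nu).
\end{equation}
A tuple with a pointer is a rearrangement of some $\tau^+$ if the pointer's tag is $(\bot,1,1)$. Otherwise it equals $\tau^{(p)}$ for a unique pair $(\tau,p)$. Since $L^2(\nu)=\mathbb C\oplus\cE$, the map $\widehat L$ is a unitary from the states with a pointer onto all permutation-invariant families indexed by $(\tau,p)$, again with the weights $1/m!$. The hop is $\widehat L^\dagger z^s\widehat L$, where $z^s$ multiplies the last factor. It acts trivially on states without a pointer.

\medskip
Every step is unitary and none involves $W$. The acceptance probability $p_0$ of the forest simulator thus depends only on the algorithm, $\mu$ and $\eta$.

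Call a state \emph{admissible} if it has at most $M$ vertices and all of its edge functions lie in $\cP_k$. Only a hop can raise the degree of an edge function, and it does so by at most one. Hence all states reached by the forest simulator are admissible.

\subsection{Embedding forests into sites}

Put $B:=\sqrt{(2k+1)/\eta}$. For $f\in\cP_k$, Cauchy--Schwarz and $\nu\ge\eta\lambda$ give
\begin{equation}\label{eq:B}
\|f(W)\|\le|f|_1\le B\|f\| .
\end{equation}
Fix an orthonormal basis $g_0=1,g_1,\dots,g_{2k}$ of $\cP_k$.

Let $\delta>0$. A site is \emph{bad} if it is the row or column index of an entry of $W^j-\mu_jI$ of modulus greater than $\delta$, for some $1\le j\le2k$. The other sites are \emph{good}. Let $\Pi_\bad$ project onto the bad sites, and let $\beta N$ be their number. Each large entry makes at most two sites bad, so
\begin{equation}\label{eq:beta}
\beta\le4k\,\kappa_k(W,\mu)/\delta^4 .
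\end{equation}
For good sites $u,v$ and any $f$ of degree at most $2k$, linearity and taking adjoints give
\begin{equation}\label{eq:local}
\Big|f(W)_{uv}-\one[u=v]\int f\,d\mu\Big|\le\delta|f|_1 .
\end{equation}

Let $F$ be a forest on $[m]$ with $\rho$ roots, and let the edge into each nonroot vertex $i$ carry $f_i\in\cE\cap\cP_k$. Define a function on $[N]^m$ by
\begin{equation}\label{eq:phi}
\varphi[F,f](v):=\one[v_1,\dots,v_m\text{ are distinct and good}]\ N^{-\rho/2}\prod_{p\to i}f_i(W)_{v_iv_p},
\end{equation}
and extend $\varphi$ linearly. The map
\[
(\Phi\xi)_m(\tau,v):=\varphi[\xi_m(\tau)](v)
\]
sends admissible states of the forest simulator to states of the site simulator. It preserves the initial state, and commutes with the tag steps, with $\Pi_0$ and with the final measurement. It acts trivially on $\cK$, so in the estimates below we treat one coordinate of $\cK$ at a time. We put
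\[
\gamma:=1+2\eta+MB^2\delta .
\]

\begin{lem}[One leaf]\label{lem:frame}
Let $v_1,\dots,v_m$ be distinct good sites with $m\le M$, and let $f_1,\dots,f_m\in\cP_k$. Then
\[
\Big\|\sum_pf_p(W)\ket{v_p}\Big\|^2\le\gamma\sum_p\|f_p\|^2 .
\]
The same bound holds for the row vector $\sum_p\bra{v_p}f_p(W)$.
\end{lem}
\begin{proof}
By~\eqref{eq:local}, the left side is
\[
\sum_{p,q}(\bar f_qf_p)(W)_{v_qv_p}\le\sum_p\int|f_p|^2\,d\mu+\delta\Big(\sum_p|f_p|_1\Big)^2 .
\]
Now use $\mu\le(1+2\eta)\nu$, the bound~\eqref{eq:B} and Cauchy--Schwarz. For rows, take adjoints and note that $\|\bar f\|=\|f\|$.
\end{proof}

The next lemma is the central estimate. It holds for arbitrary superpositions of forests with the same charges.

\begin{lem}[Peeling]\label{lem:peel}
Let $c\in\mathbb Z^m$ with $1\le m\le M$, and let $\xi\in\cF(c)$ have edge functions in $\cP_k$. For every vertex $i$ and every site $u$,
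\begin{equation}\label{eq:marginal}
\sum_{v:\,v_i=u}|\varphi[\xi](v)|^2\le\frac{\gamma^m}N\|\xi\|^2 .
\end{equation}
Consequently $\|\varphi[\xi]\|^2\le\gamma^m\|\xi\|^2$, and $\Phi$ has norm at most $\gamma^{M/2}$ on admissible states.
\end{lem}
\begin{proof}
We use induction on $m$, and may assume $\cF(c)\ne0$. Every forest with an edge has a vertex of charge $1$. So if $c=0$, the only forest is edgeless, $|\varphi[\xi](v)|\le N^{-m/2}\|\xi\|$, and~\eqref{eq:marginal} follows. This includes the case $m=1$. Now let $c\ne0$.

\emph{Case 1: some vertex $\ell\ne i$ has charge $1$.} Then $\ell$ is a leaf of every forest in $\cF(c)$. As in~\eqref{eq:leaf}, write $\xi=\bigoplus_p\sum_{a\ge1}\xi_{p,a}\otimes g_a$, where $p$ is the parent of $\ell$. Each $\xi_{p,a}$ has a definite charge vector on the other $m-1$ vertices, and $\sum_{p,a}\|\xi_{p,a}\|^2=\|\xi\|^2$. Fix distinct good sites $v'$ for those vertices. As a function of $v_\ell$, the vector $\varphi[\xi](v',v_\ell)$ is obtained from
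\[
\sum_{p,a}\varphi[\xi_{p,a}](v')\ g_a(W)\ket{v'_p}
\]
by setting some coordinates to zero. Lemma~\ref{lem:frame} therefore gives
\begin{equation}\label{eq:peelstep}
\sum_{v_\ell}|\varphi[\xi](v',v_\ell)|^2\le\gamma\sum_{p,a}|\varphi[\xi_{p,a}](v')|^2 .
\end{equation}
For all other $v'$ both sides vanish. Sum over $v'$ with $v'_i=u$ and apply the induction hypothesis.

\emph{Case 2: only $i$ has charge $1$.} Every forest in $\cF(c)$ then consists of isolated vertices and one path ending at $i$. The path starts at the unique vertex $\ell$ of charge $-1$. Delete $\ell$ and decompose $\xi$ as before, with $p$ now the child of $\ell$. The vertex $p$ becomes a root in place of $\ell$, so the power of $N$ in~\eqref{eq:phi} is unchanged. The row version of Lemma~\ref{lem:frame} gives~\eqref{eq:peelstep} again, and the induction hypothesis applies.

The remaining claims follow by summing over $u$, and then over $m$ and $\tau$.
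\end{proof}

From now on we assume $\gamma^M\le2$. By~\eqref{eq:marginal}, no vertex can concentrate on a small set of sites. In particular, the mass that one more edge sends to the bad sites is small. For $\xi$ as in Lemma~\ref{lem:peel} and all $p,a$,
\begin{equation}\label{eq:badmass}
\sum_v|\varphi[\xi](v)|^2\,\big\|\Pi_\bad\,g_a(W)\ket{v_p}\big\|^2
\le\frac{2\|\xi\|^2}N\,\|\Pi_\bad\,g_a(W)\|_{\mathrm{HS}}^2
\le2\beta B^2\|\xi\|^2 .
\end{equation}

\subsection{Comparing the two simulators}

It remains to show that $\Phi$ nearly commutes with hops and compressions. Put
\[
\epsilon_0:=\sqrt\eta+k^2B^2\big(k\delta+\sqrt\beta\big)+\sqrt{k/N}.
\]
For a tuple $v$ of distinct good sites, let $\Pi_v$ project onto these sites. Then $\chi_v:=I-\Pi_v-\Pi_\bad$ projects onto the sites available to a new vertex.

\begin{lem}[Hops]\label{lem:hop}
Suppose that a hop of the forest simulator takes an admissible unit vector $\xi$ to an admissible vector $\xi'$. Then the hop of the site simulator takes $\Phi\xi$ to within $C\epsilon_0$ of $\Phi\xi'$.
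\end{lem}
\begin{proof}
Both hops are trivial without a pointer, so we assume that it is present. Put $\zeta=\widehat L\xi$, expand $\zeta_m(\tau,p)=\sum_{a=0}^{2k}\zeta_{p,a}(\tau)\otimes g_a$, and define
\begin{equation}\label{eq:Psi}
(\Psi\zeta)_m(\tau,v):=\sum_{p=1}^m\sum_{a=0}^{2k}\varphi[\zeta_{p,a}(\tau)](v)\ g_a(W)\ket{v_p}.
\end{equation}
Evaluation at $W$ is multiplicative, so $\Psi\widehat L\xi'=\Psi z^s\zeta=W^s\Psi\widehat L\xi$. Since $L$ and $W^s$ are unitary, it suffices to prove
\begin{equation}\label{eq:hopgoal}
\|\Psi\widehat L\xi-L\Phi\xi\|\le C\epsilon_0
\end{equation}
for every admissible unit vector, and to apply this to both $\xi$ and $\xi'$.

Compare~\eqref{eq:lift} with~\eqref{eq:forestlift}. The vector $L\Phi\xi$ is given by~\eqref{eq:Psi} with $\chi_v$ applied to each term having $a\ge1$. The difference at $(\tau,v)$ is therefore
\[
(\Pi_v+\Pi_\bad)\sum_pf_p(W)\ket{v_p},
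\qquad f_p:=\sum_{a\ge1}\varphi[\zeta_{p,a}(\tau)](v)\,g_a\in\cE .
\]

We first bound the $\Pi_v$ part. Because $\int f_p\,d\nu=0$,
\[
\Big|\int f_p\,d\mu\Big|=\frac\eta{1-\eta}\Big|\int f_p\,d\lambda\Big|\le2\sqrt\eta\,\|f_p\| .
\]
By~\eqref{eq:local}, the coordinate at $v_i$ has modulus at most $2\sqrt\eta\|f_i\|+\delta B\sum_p\|f_p\|$. So the $\Pi_v$ part has squared norm at most $(2\sqrt\eta+MB\delta)^2\sum_p\|f_p\|^2$. By Lemma~\ref{lem:peel}, the sum of $\sum_p\|f_p\|^2$ over $m,\tau,v$, with the weights in~\eqref{eq:norm}, is at most $2\|\zeta\|^2=2$.

For the $\Pi_\bad$ part, apply Cauchy--Schwarz to the at most $2kM$ pairs $(p,a)$ and then use~\eqref{eq:badmass}. Its total squared norm is at most $4kM\beta B^2$. Together these bounds prove~\eqref{eq:hopgoal}.
\end{proof}

\begin{lem}[Compressions]\label{lem:compress}
For every admissible unit vector $\xi$, we have $\|K\Phi\xi-\Phi\widehat K\xi\|\le C\epsilon_0$.
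\end{lem}
\begin{proof}
We have
\[
JJ^\dagger\Phi-\Phi\widehat J\widehat J^\dagger=J(J^\dagger\Phi-\Phi\widehat J^\dagger)+(J\Phi-\Phi\widehat J)\widehat J^\dagger ,
\]
and $\widehat J^\dagger$ preserves admissibility. By~\eqref{eq:K}, it suffices to bound $J\Phi-\Phi\widehat J$ and $J^\dagger\Phi-\Phi\widehat J^\dagger$ by $C\epsilon_0$ on admissible states.

\emph{Step 1: creating a vertex.} Let $J'$ be the variant of $J$ that puts the label $x$ on each good unoccupied site with amplitude $N^{-1/2}$, and on no other site. Then $J'\Phi=\Phi\widehat J$ by~\eqref{eq:phi}.

Consider a basis state in the range of $\Pi_0$ with at most $M$ occupied sites, and let $\alpha\ge1-\beta-M/N$ be the fraction of sites that are good and unoccupied. Its images under $J$ and $J'$ have squared norms $1$ and $\alpha$, and their inner product is at least $\alpha$. So their distance is at most $\sqrt{1-\alpha}$. Different basis states have images with disjoint supports, since deleting the entry for the label in $Q$ recovers the original state. Thus, on states with at most $M$ occupied sites,
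\[
\|J-J'\|\le\sqrt{\beta+M/N}\le C\epsilon_0 .
\]
The adjoints do not increase the number of occupied sites, so $J^\dagger-J'^\dagger$ obeys the same bound there. Together with Lemma~\ref{lem:peel}, this bounds $J\Phi-\Phi\widehat J$. It remains to compare $J'^\dagger\Phi$ with $\Phi\widehat J^\dagger$.

\emph{Step 2: removing a vertex.} Suppose that $Q$ holds $x$, and that $\tau\in\cT_m$ does not contain $x$. Put $\omega:=\xi_{m+1}(\tau,(x,0,0))$. Then
\begin{equation}\label{eq:remove}
(J'^\dagger\Phi\xi)_m(\tau,v)=\frac1{\sqrt N}\sum_u\varphi[\omega](v,u).
\end{equation}
The last vertex has charge $0$, so it is either isolated or has one parent and one child. The forests in which it is isolated contribute $(1-\beta-m/N)\,(\Phi\widehat J^\dagger\xi)_m(\tau,v)$. This is within $C\epsilon_0$ of $\Phi\widehat J^\dagger\xi$ in norm.

Decompose the rest of $\omega$ orthogonally according to the parent $p$, the child $q\ne p$, and the basis functions $g_a$ and $g_b$ on the incoming and outgoing edges. Deleting the last vertex leaves vectors $\omega_{pqab}\in\cF(c(\tau)+\ee_p-\ee_q)$. The deletion makes $q$ a root, which absorbs the factor $N^{-1/2}$ in~\eqref{eq:remove}. So these forests contribute
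\begin{equation}\label{eq:splice}
\sum_{p\ne q}\sum_{a,b\ge1}\bra{v_q}g_b(W)\,\chi_v\,g_a(W)\ket{v_p}\ \varphi[\omega_{pqab}](v).
\end{equation}

Expand $\chi_v=I-\Pi_v-\Pi_\bad$. The identity gives an off-diagonal entry of $(g_bg_a)(W)$, of modulus at most $\delta B^2$ by~\eqref{eq:local}. The projector $\Pi_v$ gives $m$ products $g_b(W)_{v_qv_i}\,g_a(W)_{v_iv_p}$. Since $v_p\ne v_q$, each has an off-diagonal factor and so has modulus at most $\delta B^2$. The matrix element in~\eqref{eq:splice} is therefore at most
\[
(M+1)\delta B^2+B\,\big\|\Pi_\bad\,g_a(W)\ket{v_p}\big\|
\]
in modulus. Apply Cauchy--Schwarz to the at most $(2kM)^2$ terms, followed by Lemma~\ref{lem:peel} and~\eqref{eq:badmass}. The $\ell^2$ norm of~\eqref{eq:splice} over $v$ is at most
\[
2\sqrt2\,kM\,B^2\big((M+1)\delta+\sqrt\beta\big)\|\omega\|\le C\epsilon_0\|\omega\| .
\]
The tag $(x,0,0)$ occurs only once, so the sum of $\|\omega\|^2/m!$ over $m$, $\tau$ and the coordinates of $\cK$ is at most $\|\xi\|^2=1$. This completes the proof.
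\end{proof}

\section{Proof of main results}\label{sec:proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first compare $ZWZ^\dagger$ with $ZW'Z^\dagger$ for two fixed unitaries. Put
\[
\kappa:=\kappa_k(W,\mu)+\kappa_k(W',\mu)+\frac1N,\qquad\epsilon:=k^3\kappa^{1/18}.
\]
We may assume that $\epsilon$ is below a small absolute constant, as otherwise there is nothing to prove. In particular $M\le N$. Choose
\[
\delta=\kappa^{1/6},\qquad\eta=k^3\kappa^{1/9}=\epsilon^2/k^3 .
\]
Then $\eta\le1/2$ and $B^2\delta\le3\epsilon/k^5$. By~\eqref{eq:beta}, $\sqrt\beta\le2\sqrt k\,\delta$ for both matrices. Hence
\[
\gamma^M\le1+C\epsilon\le2,\qquad M\epsilon_0\le C\epsilon .
\]

Fix an algorithm. Let $\psi$ be the final state of the site simulator for $W$, and let $\xi$ be the final state of the forest simulator. Tag steps commute with $\Phi$. By Lemmas~\ref{lem:hop} and~\ref{lem:compress}, each of the other $M$ steps contributes an error of at most $C\epsilon_0$. The site simulator is unitary, so these errors add, and
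\[
\|\psi-\Phi\xi\|\le C\epsilon .
\]
Let $\Pi$ be the accepting projector. It commutes with $\Phi$ and preserves admissibility. Lemma~\ref{lem:peel} gives
\begin{align*}
\|\Pi\psi\|&\le\|\Phi\Pi\xi\|+C\epsilon\le\sqrt{p_0}+C\epsilon,\\
\|(I-\Pi)\psi\|&\le\|\Phi(I-\Pi)\xi\|+C\epsilon\le\sqrt{1-p_0}+C\epsilon .
\end{align*}
The squares of the left sides sum to one, so $\big|\|\Pi\psi\|^2-p_0\big|\le C\epsilon$. Passing to the site simulator changed the acceptance probability by at most $Ck/\sqrt N\le C\epsilon$. Thus the algorithm accepts $ZWZ^\dagger$ with probability $p_0\pm C\epsilon$. The same holds for $W'$ with the same $p_0$, and so
\[
\Adv_k(ZWZ^\dagger,ZW'Z^\dagger)\le Ck^3\kappa^{1/18}.
\]

For invariant ensembles, draw $W$ from the law of $V$ and $W'$ from the law of $V'$. Then $ZWZ^\dagger$ and $ZW'Z^\dagger$ have the laws of $V$ and $V'$. Average the last bound and apply Jensen's inequality. \qed

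\subsection{The two criteria}

\begin{proof}[Proof of Corollary~\ref{cor:eigenvectors}]
The ensemble $UWU^\dagger$ is invariant. The upper bound follows from Theorem~\ref{thm:main} with $\mu=\mu_W$, together with Lemma~\ref{lem:haar}.

For the lower bound, choose $j\in[2k]$ and $x\in[N]$ uniformly and consider two tests. The first measures two copies of $V^j\ket x$, and accepts if the outcomes agree and differ from $x$. The second measures one copy, and accepts if the outcome is $x$. Each uses at most $4k$ queries. Since $\mu_j=\tr W^j/N$, their acceptance probabilities on $V=ZWZ^\dagger$ are $a$ and $b+\E_j|\mu_j|^2$, where
\[
a=\E_j\frac1N\sum_{u\ne v}|(W^j)_{uv}|^4,\qquad b=\E_j\frac1N\sum_v|(W^j)_{vv}-\mu_j|^2 .
\]
On $V=UWU^\dagger$ they are $O(1/N)$ and $O(1/N)+\E_j|\mu_j|^2$, by~\eqref{eq:haar4}. So $\Adv_{4k}\ge\max(a,b)-C/N$. Finally, $|(W^j)_{vv}-\mu_j|\le2$ gives $\kappa\le a+4b\le5\max(a,b)$.
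\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:haar} and Theorem~\ref{thm:criterion}]
Apply Theorem~\ref{thm:main} with $\mu=\lambda$ and $V'=U$. By Lemma~\ref{lem:haar}, $\E\,\Coll_k(U)\le C/N$, and every unitary has $\Coll_k\ge1/N$. This gives the upper bound. The collision test uses at most $4k$ queries and accepts with probability $\E\,\Coll_k$, which gives the lower bound. Theorem~\ref{thm:criterion} follows by letting $k$ range over polynomials.
\end{proof}

\subsection{Pseudorandom unitaries}

\begin{proof}[Proof of Corollary~\ref{cor:PRU}]
Rounding the phases of $Z$ to the nearest $N$-th roots of unity makes them independent and uniform on those roots. It changes a $k$-query acceptance probability by $O(k/N)$. A query to $ZWZ^\dagger$ can be implemented efficiently from a controlled circuit for $W$ and $O(1)$ queries to the permutation, its inverse and the phase function. Replacing these by their pseudorandom versions thus has a negligible effect on an efficient distinguisher. Sufficiency now follows from Corollary~\ref{cor:haar}.

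Conversely, the collision test is efficient. It accepts $\widetilde ZW\widetilde Z^\dagger$ with probability $\E\,\Coll_k(W)$, and a Haar unitary with probability $O(1/N)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hamiltonians}(a) and Theorem~\ref{thm:sparsePRU}]
We have $e^{itH}=ZWZ^\dagger$ with $W=\prod_{i\le r}e^{it\theta_iX_i}$, and
\[
\frac1N\sum_{u,v}|(W^j)_{uv}|^4=\prod_{i=1}^r\big(\cos^4(jt\theta_i)+\sin^4(jt\theta_i)\big)=\prod_{i=1}^r\frac{3+\cos(4jt\theta_i)}4 .
\]
For $jt\ge1$ we have $|\E\cos(4jt\theta_i)|\le1/(8\pi)$. So $\E\,\Coll_k(W)\le(4/5)^r$ for every $k$, and Corollary~\ref{cor:haar} proves part (a).

For Theorem~\ref{thm:sparsePRU}, take $t=1$, round each $\theta_i$ to a multiple of $2\pi/N$, and include the angles in the key. The rounding changes $\Coll_k(W)$ by $O(kr/N)$. For $r=\omega(\log n)$ and polynomial $k$, its expectation therefore remains negligible. Apply Corollary~\ref{cor:PRU} to $H=\widetilde Z(\sum_i\theta_iX_i)\widetilde Z^\dagger$, which has at most $r$ nonzero entries per row.
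\end{proof}

\appendix

\section{One exponential of a bounded-degree Hamiltonian}\label{app:graph}

We prove Corollary~\ref{cor:hamiltonians}(b). The ensemble $e^{itA_d}$ is invariant, so by Corollary~\ref{cor:haar} it suffices to show that
\begin{equation}\label{eq:graphgoal}
\E\,\frac1N\sum_{u,v}|(e^{isA_d})_{uv}|^4\le C_d\Big(\frac1{t^2}+\frac{(kt)^4}N\Big)\qquad\text{for }t\le s\le2kt .
\end{equation}
This quantity makes sense in every dimension, so we can interpolate from $N=\infty$ as in~\cite{CBB,CGTV}.

\paragraph{The large-$N$ limit.} Let $A_\infty$ be the adjacency operator of the $2d$-regular tree, divided by $\sqrt{2d}$. Put $b=2d-1\ge3$. Let $u$ be at distance $\ell$ from the root $o$. For $0<|z|<1$, the resolvent of $\sqrt{2d}A_\infty$ at the point $\sqrt b(z+1/z)$ has $(u,o)$ entry $(z/\sqrt b)^{\ell+1}/(1-z^2/b)$, as one checks by substitution. Cauchy's formula gives
\[
(e^{isA_\infty})_{uo}=b^{-\ell/2}\int_0^{2\pi}e^{is\sqrt{2b/d}\,\cos\theta}\,e^{i\ell\theta}\,\frac{1-e^{2i\theta}}{1-e^{2i\theta}/b}\,\frac{d\theta}{2\pi}.
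\]
Since $1-e^{2i\theta}=-2ie^{i\theta}\sin\theta$, one integration by parts bounds this by $C_d(\ell+1)b^{-\ell/2}/s\le C_d/s$. Each column has unit norm, so
\begin{equation}\label{eq:tree}
\sum_u|(e^{isA_\infty})_{uo}|^4\le C_d/t^2 .
\end{equation}

\paragraph{Truncation.} Both $A_d$ and $A_\infty$ have norm at most $\sqrt{2d}$. Choose a Taylor polynomial $T$ of degree $q\le C_dkt$ with $|T(y)-e^{isy}|\le1/t$ for $|y|\le\sqrt{2d}$. Replacing the exponential by $T$ changes each column by at most $1/t$ in $\ell^4$ norm. Define
\[
F(N):=\E\sum_u|T(A_d)_{u1}|^4\in[0,16],\qquad F(\infty):=\sum_u|T(A_\infty)_{uo}|^4 .
\]
By symmetry, the left side of~\eqref{eq:graphgoal} is at most $8F(N)+8/t^4$. By~\eqref{eq:tree}, $F(\infty)\le C_d/t^2$.

\paragraph{Interpolating to finite $N$.} Expand $F(N)$ over quadruples of words of length at most $q$ in the $Z_a^{\pm1}$, and follow the four words from site $1$. They trace out a connected rooted graph whose directed edges are coloured by $a\in[d]$. Suppose that it has $w$ vertices and $e_a$ edges of colour $a$, so that $e:=\sum_ae_a\le4q$. For $N>4q$ and $x=1/N$, each possible isomorphism type occurs with probability
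\[
\frac{(N-1)\cdots(N-w+1)}{\prod_aN(N-1)\cdots(N-e_a+1)}
=x^{e-w+1}\,\frac{\prod_{i<w}(1-ix)}{\prod_a\prod_{i<e_a}(1-ix)} .
\]
The type determines whether the four endpoints agree, and whether the phases average to $1$ or to $0$. Put $Y(x)=\prod_{i=1}^{4q}(1-ix)^d$. It follows that $F(N)Y(1/N)=P(1/N)$ for a real polynomial $P$ of degree at most $\Delta:=4q(d+1)$.

At $x=0$ only trees contribute. In a tree the four endpoints agree exactly when the reduced words agree, and then the phases cancel. So $P(0)=F(\infty)$. For $N\ge4\Delta^2$ we have $1/2\le Y(1/N)\le1$, and Lemma~\ref{lem:markov} applied to $P/16$ gives
\[
F(N)\le2P(1/N)\le2F(\infty)+512\Delta^4/N .
\]
For smaller $N$ the final bound holds because $F(N)\le16$. This proves~\eqref{eq:graphgoal}. \qed

\section{Wigner matrices}\label{app:wigner}

We prove Corollary~\ref{cor:hamiltonians}(c). Let $\varrho$ be the semicircle law on $[-2,2]$. We use the following case of the local semicircle law and the accompanying norm bound~\cite{EYY}; see also \cite[Section 2]{BK}. For all large $N$, with probability at least $1-1/N$, we have $\|H\|\le3$ and
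\[
\Big|\big((z-H)^{-1}\big)_{uv}-\one[u=v]\int\frac{d\varrho(y)}{z-y}\Big|\le N^{-1/4}
\]
for all $u,v$ and all $z$ with $|\mathrm{Re}\,z|\le4$ and $|\mathrm{Im}\,z|=N^{-1/3}$.

We may assume $2k\le N^{1/3}$, since the claim is trivial otherwise. For $|s|\le2k$, apply Cauchy's formula to $e^{isH}$ on the rectangle with corners $\pm4\pm iN^{-1/3}$. On this rectangle $|e^{isz}|\le e$. The vertical sides are at distance at least one from the spectrum and contribute $O(N^{-1/3})$. On the event above we obtain
\[
\Big|(e^{isH})_{uv}-\one[u=v]\int e^{isy}\,d\varrho(y)\Big|\le CN^{-1/4}.
\]
Let $\mu$ be the image of $\varrho$ under $y\mapsto e^{ity}$. Every column of $e^{ijtH}-\mu_jI$ has norm at most $2$. So $\kappa_k(e^{itH},\mu)\le CN^{-1/2}$ on this event, and $\kappa_k\le16$ always. Hence $\E\,\kappa_k(e^{itH},\mu)\le C'N^{-1/2}$. The same holds for $G$ with the same $\mu$. Both ensembles are invariant, and Theorem~\ref{thm:main} completes the proof. \qed

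\end{document}
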